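\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\mathrm{av}}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Polynomial-Cost Deep Randomized Neural Networks for Elliptic Interface Problems with Barron Solutions on Low-Rank Domains}
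\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the total cost of solving elliptic interface problems in high dimension with randomized neural networks (RaNNs). We construct a RaNN whose deep hidden features are sampled from the current residual and then frozen. If the solution is piecewise Barron, the method reaches volume-averaged $L^2$ error $\eps$ at a cost, in the real-number model, that is polynomial in the dimension $d$, in $1/\eps$, in the Barron norm, and in the geometric and material parameters. The interface may be any closed $C^2$ hypersurface of inverse-polynomial reach and distance to the boundary. The outer domain must be convex or smooth and admit a low-rank envelope, as cubes and balls do. For smooth geometries of revolution about a subspace of fixed dimension that fill an inverse-polynomial fraction of a ball, Barron regularity of the data alone is enough. We then prove that depth cannot be dispensed with in this setting. For two concentric spheres, homogeneous jump conditions and plane-wave data of frequency $\mathcal O(d^3)$, every shallow network with at most $3^d$ neurons has error at least $1/(15d)$ for large $d$, whatever its weights and continuous activations.
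\end{abstract}

\section{Introduction}

Elliptic interface problems describe diffusion through media made of different materials. Neural network solvers are attractive for them because no mesh has to follow the interface, and because networks approximate Barron functions at a rate independent of the dimension \cite{barron}. An approximation rate, however, is not a bound on cost. Estimates for trained networks typically assume a global minimizer of a nonconvex loss \cite{lulu}, or a solver for a nonconvex subproblem \cite{siegel}. Randomized neural networks (RaNNs) avoid this assumption by freezing the hidden parameters and fitting the output layer by least squares.

Hu and Wu \cite{huwu} recently gave an error analysis of shallow $\tanh$ RaNNs for interface problems. For a solution that is Barron on each subdomain, their bound contains the term $I_q/M$, where $M$ is the width and $I_q$ depends on the density of the hidden parameters. Two questions remain. First, the density for which they control $I_q$ is built from the unknown solution, while features chosen in advance suffer from the curse of dimensionality \cite{barron}. Can good features be computed from the equation at polynomial cost? Adaptive sampling of this kind is proposed as future work in \cite{huwu}. Second, the regularity assumption concerns the solution. If only the data are Barron and the interface is curved, is a shallow network on each side still adequate?

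Subsequent and related work does not settle these questions. Optimal Sobolev rates and spectral rates are now known for fixed shallow features \cite{fuwang,limaoxu,mingyu}, but they deteriorate with the dimension. Adaptive RaNNs are developed in \cite{linghu,yangwang}; we know of no polynomial bound for them over Barron balls. For learning shallow networks from queries under a Gaussian measure, the agnostic algorithm of \cite{dkktz} is polynomial in $d$ but exponential in a power of $1/\eps$. Constructions based on random walks \cite{grohs} need a probabilistic representation and network approximations of the data. Low-rank solvers with complexity guarantees \cite{bachmayr,ddgs} work on product domains with low-rank operators, which a general interface does not provide. As for regularity, Barron estimates hold in the whole space under conditions on the coefficients \cite{chen}, and can fail at boundaries \cite{ewoj,woj}. Such a failure does not by itself bound the width of a network from below.

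\textbf{Contributions.} We answer the first question positively, using deep features, and the second negatively.
\begin{itemize}
\item We give an adaptive RaNN whose total cost is polynomial in $d$, $1/\eps$ and the problem parameters, for piecewise Barron solutions and arbitrary $C^2$ interfaces of inverse-polynomial reach in domains with a low-rank envelope (Theorem~\ref{thm:main}(a)). It uses only pointwise information on the data and the interface. The underlying optimization result requires neither a maximum principle nor a low-rank operator (Theorem~\ref{thm:opt}).

\item For smooth geometries of revolution about a subspace of fixed dimension that fill an inverse-polynomial fraction of a ball, we remove the assumption on the solution. Barron data suffice (Theorem~\ref{thm:main}(b)).

\item We exhibit a problem of the latter type, with a spherical interface and plane-wave data, on which all shallow networks need exponential width to reach error below $1/(15d)$ (Theorem~\ref{thm:lower}). Training the hidden layer, enlarging the weights or changing the continuous activation does not help.
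\end{itemize}

Several ingredients come from elsewhere. Our features are produced by a sampled form of the tensor-train SVD \cite{oseledets}; a related sweep is used in \cite{bakshi} for agnostic learning of quantum states. Enriching a trial space with a compressed residual is the idea of \cite{amen}. Combining a query algorithm with convex optimization goes back, on the Boolean cube, to \cite{km,gkk}. The collocation uses weighted sampling \cite{cohen} and exact sampling of tensor networks \cite{ferris}. The new step on the algorithmic side is a low-rank pointwise majorant of the whole residual, including its traces on an arbitrary surface. It controls the variance of every estimator although the features have no polynomial uniform bound. The lower bound develops the link between ridge approximation and quadrature found by Oskolkov \cite{oskolkov}; see also \cite{klm,vybiral}. In contrast with the depth separations of \cite{eldan} and \cite{daniely}, it combines the uniform measure on a ball with unrestricted weights.

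Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} describes the method and states the results, which are proved in Section~\ref{sec:proof} and the appendices. Section~\ref{sec:concl} contains concluding remarks.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Let $Q=[-1,1]^d$. An integer $N\ge d\ge2$ bounds all parameters of the problem. The letter $C$ denotes absolute constants that may change from line to line.

Volume and surface measures are divided by a number $\kappa$ fixed in Assumption~\ref{ass:env}. We write $d\gamma=dx/\kappa$ and regard $\gamma$ as a product of $d$ equal factors. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(Q,\gamma)$, and $\|\cdot\|_{k,D}$ is the $H^k(D)$ norm with the same scaling. Errors are reported in the norm
\[
\|v\|_{\av}^2=\frac1{|\Omega|}\int_\Omega v^2\,dx .
\]
The Barron norm $\|v\|_{B^s}$ of a real function on a subset of $\R^d$ is the infimum of $\int(1+|\omega|)^s\,dF$ over all positive measures $F$ with $v(x)=\int\cos(\omega\cdot x+\vartheta)\,dF(\omega,\vartheta)$ on that subset. It does not exceed the norm used in \cite{huwu}.

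Let $\Q_p$ be the space of real polynomials of degree at most $p$ in each variable. For $1\le j\le d$, the \emph{cut} $j$ separates $x_{\le j}$ from $x_{>j}$. Across a cut, $h\in\Q_p$ is a kernel with a rank and singular values. We denote by $\|h\|_*$ the largest, over all cuts, of the sum of the singular values. This is a norm, and
\begin{equation}\label{eq:nuc}
\|h\|\le\|h\|_*\le\sqrt R\,\|h\|\qquad\text{if $h$ has rank at most $R$ across every cut.}
\end{equation}
On univariate polynomials of degree $N$, differentiation has norm at most $2N^2$ in both $L^2(-1,1)$ and $L^\infty(-1,1)$ \cite{schwab}. Since $D^\alpha$ is a tensor product of such maps,
\begin{equation}\label{eq:markov}
\|D^\alpha h\|\le(2N^2)^{|\alpha|}\|h\|\qquad(h\in\Q_N),
\end{equation}
and the same holds for $\|\cdot\|_*$ and for the maximum norm on $Q$.

A \emph{train} of degree $p$ and rank $R$ is a scalar function given as a product
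\[
h(x)=A_1(x_1)A_2(x_2)\cdots A_d(x_d)
\]
of matrix polynomials of degree at most $p$ with at most $R$ rows and columns. It is a deep network with addition and multiplication gates. The sum and product of two trains, and the derivatives and partial integrals of a train, are trains computable at polynomial cost. If $\mu\ge0$ is a train, we can therefore sample from the density proportional to $\mu$, and from its marginals and conditionals across a cut, one coordinate at a time.

\subsection{Elliptic interface problem}

Let $\Omega_1$ be an open set with closure in the domain $\Omega\subset Q$. Put $\Gamma=\partial\Omega_1$ and $\Omega_2=\Omega\setminus\overline{\Omega}_1$. We consider
\begin{equation}\label{eq:pde}
\begin{aligned}
-\beta_i\Delta v_i&=g_i&&\text{in }\Omega_i,\quad i=1,2,\\
\jump{\beta\partial_{\n}v}=g_n,\qquad\jump v&=g_d&&\text{on }\Gamma,\\
v_2&=g_b&&\text{on }\partial\Omega,
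\end{aligned}
\end{equation}
where $\jump v=v_2-v_1$ and $\n$ points into $\Omega_2$. On $\partial\Omega$, $\n$ is the outer normal. The solution is denoted by $v^*$. In all cases below $v_i^*\in H^2(\Omega_i)$.

\begin{assumption}\label{ass:geo}
Either $\Omega$ is convex and contains the ball of radius $1/N$ about the origin, or $\partial\Omega$ is a $C^2$ hypersurface of reach at least $1/N$. The interface $\Gamma$ is a compact $C^2$ hypersurface, possibly disconnected, whose reach and distance to $\partial\Omega$ are at least $1/N$. The constants $\beta_i$ lie in $[1,N]$, and $|\beta_1-\beta_2|\ge1/N$.
\end{assumption}

\begin{assumption}[Low-rank envelope]\label{ass:env}
We are given a train $\chi$ of degree and rank at most $N$ such that $|\chi|\le2$ on $Q$, $\chi\ge1$ on $\Omega$, and $\kappa:=\int_Q\chi^2\,dx\le N|\Omega|$.
\end{assumption}

Assumption~\ref{ass:env} does not involve the interface. For the cube one takes $\chi=1$. The next lemma, proved in Appendix~\ref{app:env}, gives further examples.

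\begin{lemma}\label{lem:env}
Let $K=\{x\in Q:\varphi_k(x)\le1\text{ for all }k\}$ be defined by at most $N$ functions. Suppose that each $\varphi_k$ is a sum of univariate polynomials of degree at most $N$, is convex on $Q$, and satisfies $\varphi_k(0)=0$ and $|\varphi_k|\le N$ on $Q$. Suppose also that, for each cut, at most $b$ of them depend on variables on both sides. Then there is an explicit train $\chi=\prod_k\pi(\varphi_k)$ of degree $N^C$ and rank $N^{Cb}$ with $|\chi|\le2$ on $Q$, $\chi\ge1$ on $K$, and $\int_Q\chi^2\,dx\le15|K|$.
\end{lemma}

The lemma covers the ball $\{|x|\le1/2\}$, and also sets with coupled coordinates such as $\{x\in Q:|x_{j+1}-x_j|\le1/2\text{ for all }j\}$. After $N$ is replaced by $N^{C(b+1)}$, every $\Omega\subset K$ with $|\Omega|\ge|K|/N$ satisfies Assumption~\ref{ass:env}.

For the result on Barron data we use the following class of geometries.

\begin{assumption}[Geometry of revolution]\label{ass:rev}
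The domain $\Omega$ lies in the ball $\{|x|\le1/2\}$ and fills at least the fraction $1/N$ of it. The signed distance $\rho$ to $\partial\Omega_2$, positive in $\Omega_2$, is $C^\infty$ on $\{|\rho|<1/N\}$, and its partial derivatives of order at most $5$ are bounded there by $N$. There is a subspace $E$ of dimension $m$ such that $\Omega$ and $\Omega_1$ are invariant under all orthogonal maps that fix $E$ pointwise.
\end{assumption}

In this case $\chi$ always denotes the radial envelope given by Lemma~\ref{lem:env} for $\varphi=4|x|^2$. Concentric spheres have $m=0$, and a surface of revolution about an axis has $m=1$. The method does not need to know $E$.

\subsection{Neural network method for interface problems}

For a pair $u=(u_1,u_2)$ we use the five residuals of \cite{huwu}, with a common normalization:
\begin{equation}\label{eq:loss}
L(u)=\sum_{i=1}^2\|\beta_i\Delta u_i+g_i\|_{0,\Omega_i}^2+\|\jump{\beta\partial_{\n}u}-g_n\|_{0,\Gamma}^2+\|\jump u-g_d\|_{0,\Gamma}^2+\|u_2-g_b\|_{0,\partial\Omega}^2 .
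\end{equation}
Our trial functions have the form $u_i=w_i/\chi$ with $w_i\in\Q_N$. We write
\[
L(w/\chi)=\|\A w-f\|_Y^2,\qquad f=(g_1,g_2,g_n,g_d,g_b),
\]
where $Y$ is the product of the five $L^2$ spaces in \eqref{eq:loss}. By \eqref{eq:markov} and Assumption~\ref{ass:env}, each component of $\A$ is a linear differential expression with coefficients bounded by $N^C$. Its order is at most two in the subdomains and at most one on the surfaces.

Surface terms will be moved to thin collars. Let $\theta=1/(4dN^2)$. On $S=\Gamma$ or $S=\partial\Omega$, let $\nu$ be the unit normal pointing into $\Omega_2$. If $\Omega$ is convex, take instead $\nu(y)=-y/\sqrt d$ on $\partial\Omega$. In all cases $|\nu|\le1$, and $(y,t)\mapsto y+t\nu(y)$ maps $S\times(0,\theta)$ injectively into $\Omega$, with $dx=\lambda\,dS\,dt$. Here $\lambda=\prod_l(1-tk_l)$, with principal curvatures $|k_l|\le N$, or $\lambda=(1-t/\sqrt d)^{d-1}\,y\cdot\n/\sqrt d$. Hence $\lambda\ge1/(2N^2)$.

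For $\psi\in Y$ define $\psi^\flat:Q\to\R^5$ as follows. A subdomain component is extended by zero. A surface component $\psi_S$ becomes $\psi_S(y)/\sqrt{\theta\lambda}$ at the point $y+t\nu(y)$ of its collar, and zero elsewhere. Then
\begin{equation}\label{eq:iso}
\|\psi\|_Y^2=\int_Q|\psi^\flat|^2\,d\gamma .
\end{equation}

\emph{Cost} is measured in the real-number model. Arithmetic operations, square roots, comparisons and point values of the data have unit cost. So does a geometric query at a point, which returns its subdomain and, in a collar, the values $y,t,\nu,\lambda$. These are local quantities, determined by the distance function or the gauge of $\Omega$ and their derivatives. Diagonalizing a symmetric matrix and drawing from a univariate polynomial density have polynomial cost.

\section{Main results}\label{sec:main}

\subsection{RaNN method for elliptic interface problems}

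For $h\in\Q_N$ define the majorant
\begin{equation}\label{eq:jet}
J_h(x)=\sum_{\alpha}\frac{\theta^{2|\alpha|}}{\alpha!}\,\big(D^\alpha h(x)\big)^2 .
\end{equation}
The sum has exponentially many terms. Nevertheless, if $h$ is a train of rank $R$ with factors $A_j$, then $J_h$ is a train of rank $R^2$ with factors $\sum_{k\le N}\frac{\theta^{2k}}{k!}A_j^{(k)}\otimes A_j^{(k)}$.

The method starts from $w=0$ and repeats the following steps for $k=1,\dots,M$.
\begin{enumerate}
\item Apply the randomized procedure of Lemma~\ref{lem:feature} to the residual $f-\A w$. It returns trains $h_{1,k},h_{2,k}\in\Q_N$ of norm at most one, which are frozen.
\item Draw $n$ independent points $x^1,\dots,x^n$ from $\mu_k\,d\gamma/S_k$, where
\[
\mu_k=\chi^2+\sum_{i=1}^2\sum_{l\le k}J_{h_{i,l}},\qquad S_k=\int_Q\mu_k\,d\gamma .
\]
\item Set $w_i=\sum_{l\le k}a_{i,l}h_{i,l}$, where the output weights approximately solve
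\begin{equation}\label{eq:ls}
\min_a\ \frac{S_k}{n}\sum_{s=1}^n\frac{|(\A w-f)^\flat(x^s)|^2}{\mu_k(x^s)}\qquad\text{subject to}\quad\sum_{l\le k}|a_{i,l}|\le N,\quad i=1,2 .
\end{equation}
\end{enumerate}
The output is $\hat u=w/\chi$. Thus the only optimization problem is a constrained linear least-squares problem, as for an ordinary RaNN.

The loss controls the error with a constant that is polynomial in the dimension.

\begin{theorem}\label{thm:cons}
Under Assumptions~\ref{ass:geo} and~\ref{ass:env}, if $u_i,v_i^*\in H^2(\Omega_i)$ for $i=1,2$, then
\[
N^{-C}\|u-v^*\|_{\av}^2\le L(u)\le N^C\sum_{i=1}^2\|u_i-v_i^*\|_{2,\Omega_i}^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:cons}.

\subsection{Theoretical analysis}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:geo} hold, let $0<\eps<1$, and suppose that either
\begin{itemize}
\item[(a)] Assumption~\ref{ass:env} holds and $\|v_i^*\|_{B^3}\le N$ for $i=1,2$; or
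\item[(b)] Assumption~\ref{ass:rev} holds and each of $g_1,g_2,g_n,g_d,g_b$ has $B^2$ norm at most $N$.
\end{itemize}
Then the method, with parameters depending only on $d,N,\eps$ and, in case (b), on $m$, returns $\hat u$ such that
\[
\|\hat u-v^*\|_{\av}\le\eps
\]
with probability at least $1-\eps$. Its total cost, and hence the size of $\hat u$, is at most $(N/\eps)^C$ in case (a) and $(N/\eps)^{C(m+1)}$ in case (b).
\end{theorem}

The cost includes the construction of the features, all sampling, and all least-squares solves. No method that returns a shallow network on $\Omega_1$ can satisfy part (b).

\begin{theorem}\label{thm:lower}
Let $d$ exceed an absolute constant. Set $a=(1-1/d)/2$, $\omega=d^3/a$, and
\[
\Omega=\{|x|<1/2\},\qquad\Omega_1=\{|x|<a\},\qquad\beta_1=1,\qquad\beta_2\ge100,
\]
\[
g_1=g_2=\omega^2\cos(\omega x_1),\qquad g_n=g_d=0,\qquad g_b=\cos(\omega x_1)/\beta_2 .
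\]
If $u=\sum_{l=1}^M\sigma_l(\xi_l\cdot x)$ on $\Omega_1$, with $M\le3^d$, arbitrary $\xi_l\in\R^d$ and arbitrary continuous $\sigma_l:\R\to\R$, then
\[
\|u-v^*\|_{\av}\ge\frac1{15d}.
\]
\end{theorem}

For $\beta_2=100$ this problem satisfies Theorem~\ref{thm:main}(b) with $m=0$ and $N=d^C$. Our method therefore beats the error $1/(15d)$ at cost $d^C$. Moreover, Monte Carlo sampling approximates a function by $M$ cosines with mean-square error at most $\|v\|_{B^0}^2/M$. So Theorem~\ref{thm:lower} gives $\|v_1^*\|_{B^0}\ge3^{d/2}/(15d)$, although the data have polynomial Barron norms of every fixed order.

Theorem~\ref{thm:main} rests on a class of comparison functions that is large enough to handle this example:
\[
F_N=\big\{(w_1/\chi,\,w_2/\chi):\ w_i\in\Q_N,\ \|w_i\|_*\le N\big\}.
\]

\begin{theorem}\label{thm:approx}
Under the hypotheses of Theorem~\ref{thm:main}, there is $u\in F_{N'}$ with $L(u)\le\eps$, where $N'\le(N/\eps)^C$ in case (a) and $N'\le(N/\eps)^{C(m+1)}$ in case (b).
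\end{theorem}

The set $F_N$ has exponential dimension, but the method competes with all of it.

\begin{theorem}\label{thm:opt}
Let Assumptions~\ref{ass:geo} and~\ref{ass:env} hold, and let the data be measurable and bounded by $N$. For $0<\eps<1$ the method returns, at cost $(N/\eps)^C$ and with probability at least $1-\eps$, a pair $\hat u$ with
\[
L(\hat u)\le\min_{u\in F_N}L(u)+\eps .
\]
This remains true if the operators in \eqref{eq:loss} are replaced by any linear differential expressions of order at most two in the subdomains and at most one on the surfaces, whose coefficients are measurable, bounded by $N$, and available pointwise.
\end{theorem}

\begin{remark}
The output can be converted to a deep $\tanh$ network. For $\sigma=\tanh$ and $s\to0$,
\[
\frac{\sigma(st)}s\to t,\qquad\frac{\sigma(1+st)-2\sigma(1)+\sigma(1-st)}{s^2\sigma''(1)}\to t^2
\]
uniformly on compact sets. Hence each gate can be emulated to any accuracy by a bounded number of neurons. Also, $1/t$ is approximated geometrically by polynomials on $[1,2]$. The resulting network still has polynomial size, but its weights need not be polynomially bounded.
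\end{remark}

\section{Proof of main results}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both cases the data are bounded by $N^C$. By Theorem~\ref{thm:cons}, it suffices to achieve $L(\hat u)\le2\eps'$ with $\eps'=\eps^2N^{-C}$. Theorem~\ref{thm:approx} gives $N'$ with $\min_{F_{N'}}L\le\eps'$. We may take $N'\ge N^C$, and Assumptions~\ref{ass:geo} and~\ref{ass:env} persist when $N$ is increased. Now apply Theorem~\ref{thm:opt} with $N'$ and $\eps'$.
\end{proof}

\subsection{Approximation error}

Case (b) needs a regularity estimate with explicit dependence on the dimension. It is proved in Appendix~\ref{app:reg}.

\begin{lemma}\label{lem:reg}
Let Assumptions~\ref{ass:geo} and~\ref{ass:rev} hold. Suppose that the data are smooth on $Q$, with partial derivatives of order at most $5$ bounded by $A$. Then $v_i^*$ has an extension $U_i$, supported in $Q$, with $\|U_i\|_{3,\R^d}\le N^CA$. The map from the data to $U_i$ is linear and commutes with the orthogonal symmetries of the geometry.
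\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
(a) Take a representing measure of $v_i^*$ with weighted mass at most $2N$, and discard the frequencies $|\omega|>q$, where $q\ge1$. This changes each derivative of order at most two by at most $2N/q$. For $|\omega|\le q$, replace $\cos(\omega\cdot x+\vartheta)$ by its Taylor polynomial of degree $p=\lceil CNq\rceil$ in $\omega\cdot x$. The error on $Q$ is at most $1/q$, together with two derivatives. Integrating, we obtain a polynomial $P_i$ with $\|P_i-v_i^*\|_{2,\Omega_i}\le N^C/q$.

A polynomial of degree $p$ in $\omega\cdot x$ has rank at most $p+1$ across each cut, by the binomial theorem. The product of each Taylor polynomial with $\chi$ thus has rank at most $N(p+1)$, and norm at most $2$ because $\|\chi\|=1$. By \eqref{eq:nuc} and the triangle inequality,
\[
\|\chi P_i\|_*\le4N\sqrt{N(p+1)} .
\]
Take $w_i=\chi P_i$ and $q=N^C/\eps$, and apply Theorem~\ref{thm:cons}.

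(b) Discarding the frequencies $|\omega|>q$ of the data changes $f$ by at most $N^C/q^2$ in $Y$. Here we use that both surfaces have area at most $N^C\kappa$, as their collars show. What remains is an integral, against a positive measure of mass at most $10N$, of \emph{elementary data}: one datum equals $\cos(\omega\cdot x+\vartheta)$ with $|\omega|\le q$, and the other four vanish.

Fix an elementary datum, let $U_i$ be given by Lemma~\ref{lem:reg}, and put $W=\chi U_i$. By \eqref{eq:markov}, $\|W\|_{3,\R^d}\le(Nq)^C$. Since $\chi$ is radial, $W$ is invariant under all orthogonal maps that fix $E+\R\omega$ pointwise. For $0<s<1$, Plancherel's theorem gives
\[
\|W-e^{s\Delta}W\|_{2,\R^d}\le(Nq)^C\sqrt s .
\]
In the heat kernel $(4\pi s)^{-d/2}\exp(-|x-y|^2/4s)$, replace the exponential by its Taylor polynomial of degree $p=\lceil Cd/s\rceil$. On $Q\times Q$ its argument has modulus at most $d/s$. So the kernel and its first two derivatives change by at most $2^{-d}\sqrt s$. Let $w_i$ be the integral of $W$ against the new kernel. As $|Q|=2^d$,
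\[
\|w_i-W\|_{2,Q}\le(Nq)^C\sqrt s,\qquad\|w_i\|\le(Nq)^C .
\]

The function $w_i$ is a polynomial of total degree at most $2p$ with the same invariance as $W$. It is therefore a polynomial in $|x|^2$ and at most $m+1$ linear forms, of degree at most $2p$ in each. Across any cut, each of these quantities is a function of $x_{\le j}$ plus a function of $x_{>j}$. Hence $w_i$ has rank at most $(2p+1)^{m+2}$, and
\[
\|w_i\|_*\le(2p+1)^{(m+2)/2}(Nq)^C .
\]
By Theorem~\ref{thm:cons}, $\A w$ is within $(Nq)^C\sqrt s$ of the elementary datum in $Y$.

The construction is linear and continuous in the datum, so we can integrate it. The bound on $\|w_i\|_*$ is multiplied by at most $10N$, and
\[
\|\A w-f\|_Y\le N^Cq^{-2}+(Nq)^C\sqrt s .
\]
Choose $q=N^C/\eps$ and then $s=(\eps/N)^C$.
\end{proof}

\subsection{Generalization and optimization errors}

In this subsection the hypotheses of Theorem~\ref{thm:opt} are in force. Of the operator $\A$ we use only its order and the bounds on its coefficients, so both parts of that theorem are proved together.

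\begin{lemma}\label{lem:major}
Let $h,w_1,w_2\in\Q_N$.
\begin{itemize}
\item[(i)] $\int_QJ_h\,d\gamma\le e\|h\|^2$.
\item[(ii)] On $Q$ we have $|f^\flat|^2\le N^C\chi^2$ and $|(\A w)^\flat|^2\le N^C(J_{w_1}+J_{w_2})$.
\item[(iii)] For $\psi\in Y$ there are functions $r_{i,\alpha}$, independent of $w$, with $|r_{i,\alpha}|\le N^C|\psi^\flat|$ and
\[
\langle\psi,\A w\rangle_Y=\sum_{i=1}^2\sum_{|\alpha|\le2}\langle r_{i,\alpha},D^\alpha w_i\rangle .
\]
The value $r_{i,\alpha}(x)$ is computable from $\psi^\flat(x)$ at cost $N^C$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:markov}, the integral in (i) is at most $\exp(4dN^4\theta^2)\|h\|^2\le e\|h\|^2$.

Only indices with $\alpha_j\le N$ occur in \eqref{eq:jet}, so $J_{\partial_jh}\le N\theta^{-2}J_h$. Taylor's formula and the Cauchy--Schwarz inequality give
\[
h(x+s)^2\le J_h(x)\sum_\alpha\frac{s^{2\alpha}}{\theta^{2|\alpha|}\alpha!}=e^{|s|^2/\theta^2}J_h(x).
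\]
Consequently $|D^\alpha h(y)|^2\le N^CJ_h(x)$ whenever $|\alpha|\le2$ and $|x-y|\le\theta$. Every point of a collar is within $\theta$ of its base point, and $1/(\theta\lambda)\le N^C$. This proves the second bound in (ii). The first holds because the collars lie in $\Omega$, where $\chi\ge1$.

The subdomain terms in (iii) already have the required form. In a surface term insert, for $\phi=D^\alpha w_i$ with $|\alpha|\le1$, the identity
\[
\phi(y)=\frac1\theta\int_0^\theta\big[\phi-(\theta-t)\,\nu(y)\cdot\nabla\phi\big](y+t\nu(y))\,dt ,
\]
and use $dS\,dt=dx/\lambda$.
\end{proof}

The next lemma compresses a function that need not have low rank. The compression error is small only when tested against functions of moderate norm $\|\cdot\|_*$, and this will suffice.

\begin{lemma}\label{lem:sweep}
Let $r$ be a function that can be evaluated pointwise, and let $\mu$ be a given train with $r^2\le\mu$ on $Q$ and $\int\mu\,d\gamma\le S$. For $\delta,\tau\in(0,1)$ one can compute a train $\hat r\in\Q_N$ of rank at most $R=\lceil2S/\delta^2\rceil$ such that, with probability at least $1-\tau$,
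\begin{equation}\label{eq:sweep}
\|\hat r\|\le\sqrt S+1,\qquad|\langle r-\hat r,h\rangle|\le(d+1)\,\delta\,\|h\|_*\quad\text{for all }h\in\Q_N .
\end{equation}
The cost and the number of evaluations of $r$ are polynomial in $N$, $S$, $1/\delta$, $1/\tau$ and the degree and rank of $\mu$.

If $r$ is itself a given train with $\|r\|^2\le S$, then \eqref{eq:sweep} can be achieved deterministically, at polynomial cost, together with $\langle r,\hat r\rangle=\|\hat r\|^2$.
\end{lemma}

\begin{proof}
We construct spaces $V_j$ of polynomials in $y=x_{\le j}$, starting from $V_0=\R$. Let $W_j$ be the tensor product of $V_{j-1}$ with the polynomials of degree at most $N$ in $x_j$. Let $\phi(y)$ be the vector of an orthonormal basis of $W_j$. With $z=x_{>j}$, set
\[
b(z)=\int r(y,z)\phi(y)\,d\gamma(y),\qquad G_j=\int b(z)b(z)^T\,d\gamma(z).
\]
Bessel's inequality gives $\tr G_j\le\|r\|^2\le S$.

Suppose that we have a symmetric matrix $\hat G_j$ within $\delta^2/4$ of $G_j$ in operator norm. Let $V_j$ be spanned by its $R$ leading eigenvectors, or $V_j=W_j$ if $\dim W_j\le R$. The eigenvalue of $G_j$ with index $R+1$ is at most $\delta^2/2$. By Weyl's inequality, the quadratic form of $G_j$ is at most $\delta^2$ on unit vectors orthogonal to $V_j$.

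Let $\Pi_j$ and $\Pi_j'$ be the orthogonal projections onto $V_j\otimes L^2(z)$ and $W_j\otimes L^2(z)$. The last bound says that $(\Pi_j'-\Pi_j)r$, as a kernel across cut $j$, has operator norm at most $\delta$. For $h\in\Q_N$ we have $\Pi_j'h=\Pi_{j-1}h$, with $\Pi_0=I$. Telescoping and the duality between operator and nuclear norms give
\[
|\langle r-\Pi_dr,h\rangle|=\Big|\sum_{j=1}^d\langle(\Pi_j'-\Pi_j)r,h\rangle\Big|\le d\,\delta\,\|h\|_* .
\]
For $j=d$ the vector $b$ is constant and determines $\Pi_dr$. An estimate of it within $\delta$ yields $\hat r\in V_d$ with $\|\hat r-\Pi_dr\|\le\delta$, and \eqref{eq:sweep} follows. The basis of $V_j$ is that of $V_{j-1}$ multiplied by a matrix polynomial in $x_j$. Hence $\hat r$ is a train of rank at most $R$.

If $r$ is a train, all these integrals are computed exactly, and we take $\hat r=\Pi_dr$. Otherwise we estimate them by sampling. Let $S_0=\int\mu\,d\gamma$ and $\bar\mu(z)=\int\mu(y,z)\,d\gamma(y)$. Draw $z$ with density $\bar\mu/S_0$. Then draw $y,y'$ independently with density $\mu(\cdot,z)/\bar\mu(z)$. Define
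\[
Z=\sqrt{\bar\mu(z)}\,\frac{r(y,z)}{\mu(y,z)}\,\phi(y),
\]
and define $Z'$ in the same way from $y'$. Since $r^2\le\mu$,
\[
\E[Z\mid z]=\frac{b(z)}{\sqrt{\bar\mu(z)}},\qquad\E\big[|Z|^2\mid z\big]\le\int|\phi|^2\,d\gamma(y)\le R(N+1).
\]
Thus $S_0ZZ'^T$ has mean $G_j$, and its mean squared Frobenius norm is at most $(SR(N+1))^2$. For $j=d$, the vector $\sqrt{S_0}\,Z$ has mean $b$ and second moment at most $SR(N+1)$. Average polynomially many fresh copies at each step, and symmetrize. By Chebyshev's inequality, each of the $d+1$ estimates has the required accuracy with probability at least $1-\tau/(d+1)$.
\end{proof}

Two sweeps at different tolerances produce a nearly optimal new feature.

\begin{lemma}\label{lem:feature}
Let $w_1,w_2\in\Q_N$ be trains with $\|w_i\|\le N$, and let $\eta,\tau\in(0,1)$. Define linear forms $\ell_1,\ell_2$ on $\Q_N$ by
\[
\langle f-\A w,\A w'\rangle_Y=\ell_1(w_1')+\ell_2(w_2').
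\]
One can compute trains $h_1,h_2\in\Q_N$, with $\|h_i\|\le1$ and rank at most $N^C/\eta^2$, such that with probability at least $1-\tau$,
\[
\ell_i(h_i)\ge\sup\{\ell_i(h):h\in\Q_N,\ \|h\|_*\le1\}-\eta,\qquad i=1,2 .
\]
The cost is polynomial in $N$, $1/\eta$, $1/\tau$ and the ranks of $w_1,w_2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:major}(iii) to $\psi=f-\A w$. By parts (i) and (ii), each $r_{i,\alpha}^2$ is bounded by the train $\mu=N^C(\chi^2+J_{w_1}+J_{w_2})$, whose integral is at most $N^C$. Apply Lemma~\ref{lem:sweep} to every $r_{i,\alpha}$, with a tolerance $\delta$ fixed below and total failure probability $\tau$. Set
\[
T_i=\sum_{|\alpha|\le2}(D^\alpha)^*\,\hat r_{i,\alpha},
\]
where the adjoints are taken in $\Q_N$. They act on each variable separately, so $T_i$ is a train. By \eqref{eq:markov} and \eqref{eq:sweep},
\begin{equation}\label{eq:T}
\|T_i\|\le N^C,\qquad|\ell_i(h)-\langle T_i,h\rangle|\le N^C\delta\,\|h\|_*\quad(h\in\Q_N).
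\end{equation}

Now apply the deterministic part of Lemma~\ref{lem:sweep} to $T_i$, with tolerance $\eta/(2d+2)$. The result $\hat T_i$ has rank at most $R_1=N^C/\eta^2$, which is independent of $\delta$. Let $h_i=\hat T_i/\|\hat T_i\|$, or $h_i=0$ if $\hat T_i=0$. For $\|h\|_*\le1$,
\[
\langle T_i,h_i\rangle=\|\hat T_i\|\ge\langle\hat T_i,h\rangle\ge\langle T_i,h\rangle-\eta/2 .
\]
By \eqref{eq:nuc}, $\|h_i\|_*\le\sqrt{R_1}$. So \eqref{eq:T} gives
\[
\ell_i(h_i)\ge\ell_i(h)-\eta/2-N^C\delta\,(1+\sqrt{R_1}).
\]
It remains to take $\delta=\eta^2N^{-C}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $\eta\in(0,1)$ be fixed below. In each round we use Lemma~\ref{lem:feature} with accuracy $\eta$ and $\tau=\eps/(2M)$. The constraint in \eqref{eq:ls} guarantees $\|w_i\|\le N$, as that lemma requires.

\emph{Sampling error.} The objective of \eqref{eq:ls} is a quadratic form in the vector $(a,1)$, whose $\ell^1$ norm is at most $2N+1$. By \eqref{eq:iso}, its expectation is $L(w/\chi)$. By Lemma~\ref{lem:major}, each of its $(2k+1)^2$ coefficients is an average of $n$ independent variables bounded by $N^CS_k$, and $S_k\le1+6M$. Take $n=\lceil(NM/(\eta\eps))^C\rceil$. Hoeffding's inequality shows that, with probability at least $1-\eps/(2M)$, the objective is within $\eta/3$ of $L(w/\chi)$ on the whole feasible set.

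The conditional gradient method \cite{jaggi} minimizes this convex quadratic to accuracy $\eta/3$ at polynomial cost. The new iterate therefore minimizes the true loss over the feasible set up to $\eta$. We now condition on the success of all rounds, which has probability at least $1-\eps$.

\emph{Descent.} Write $\mathcal L(w)=L(w/\chi)$, and let $w^\circ/\chi$ minimize $L$ over $F_N$. By \eqref{eq:iso} and Lemma~\ref{lem:major}, there is $K_0=N^C$ such that $\mathcal L(0)\le K_0$, and $\|\A w'\|_Y^2\le K_0$ whenever $\|w_1'\|,\|w_2'\|\le2N$.

Let $w$ be the current iterate, let $h_1,h_2$ be the new features, and put $s=(Nh_1,Nh_2)$. Write $\ell(w')=\ell_1(w_1')+\ell_2(w_2')$. Lemma~\ref{lem:feature} and convexity give
\[
\ell(s)\ge\ell(w^\circ)-2N\eta,\qquad2\ell(w^\circ-w)\ge\mathcal L(w)-\mathcal L(w^\circ).
\]
For $0<t<1$ the pair $w+t(s-w)$ is feasible in \eqref{eq:ls}, and
\[
\mathcal L(w+t(s-w))\le\mathcal L(w)-2t\,\ell(s-w)+t^2K_0 .
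\]
Thus the excess loss $e_k$ over $\mathcal L(w^\circ)$ after round $k$ satisfies
\[
e_{k+1}\le(1-t)e_k+t^2K_0+5N\eta .
\]
Choose $t=\eps/(4K_0)$, $\eta=t\eps/(20N)$ and $M=\lceil t^{-1}\log(2K_0/\eps)\rceil$. Then
\[
e_M\le(1-t)^MK_0+tK_0+5N\eta/t\le\eps .
\]
The rank bound in Lemma~\ref{lem:feature} does not depend on the round. All iterates therefore have rank at most $MN^C/\eta^2$, and the total cost is $(N/\eps)^C$.
\end{proof}

\subsection{Lower bound for shallow networks}

A ridge function is a function of the form $\sigma(\xi\cdot x)$. We first show that a small number of ridge functions cannot approximate a radial function much better than polynomials of low degree do. The estimate has no dimension-dependent prefactor.

\begin{lemma}\label{lem:ridge}
Let $B$ be a ball about the origin in $\R^D$, $D\ge2$, and let $F\in L^2(B)$ be radial. Let $P$ be the orthogonal projection onto polynomials of total degree less than $2n$. Every sum $u$ of $M$ continuous ridge functions satisfies
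\[
\|F-u\|_{L^2(B)}^2\ge\Big(1-M\Big/\tbinom{n+D-1}{n}\Big)\,\|F-PF\|_{L^2(B)}^2 .
\]
\end{lemma}

\begin{proof}
Let $B$ be the unit ball and $\varsigma$ the uniform probability measure on its boundary. Let $\mathcal V_k$ be the space of polynomials of degree at most $k$ that are orthogonal in $L^2(B)$ to all polynomials of lower degree. Put $U_k^\xi(x)=C_k^{D/2}(\xi\cdot x)$, where $|\xi|=1$ and $C_k^{D/2}$ is the Gegenbauer polynomial. We use the following classical facts; see \cite{petrushev}.
\begin{itemize}
\item $U_k^\xi\in\mathcal V_k$, and the $\mathcal V_k$ component of a ridge function in direction $\xi$ is a multiple of $U_k^\xi$.
\item $\int_BU_k^\xi U_k^{\xi'}\,dx=c_kC_k^{D/2}(\xi\cdot\xi')$ with $c_k>0$.
\item $C_k^{D/2}(\xi\cdot\xi')$ is the reproducing kernel, in $L^2(\varsigma)$, of the space $\mathcal H_k$ of all homogeneous polynomials of degree $k$.
\end{itemize}
The components of $F$ of odd degree vanish. Its component of degree $2k$ is radial, so it equals $F_{2k}=a\int U_{2k}^\xi\,d\varsigma(\xi)$ for some $a$, and $\|F_{2k}\|_{L^2(B)}^2=c_{2k}a^2$. The corresponding component of $u$ is $u_{2k}=\sum_lb_lU_{2k}^{\xi_l}$. By the reproducing property,
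\begin{equation}\label{eq:quad}
\|F_{2k}-u_{2k}\|_{L^2(B)}^2=c_{2k}\sup_{0\ne q\in\mathcal H_{2k}}\frac{\big|a\int q\,d\varsigma-\sum_lb_lq(\xi_l)\big|^2}{\int q^2\,d\varsigma}.
\end{equation}

Let $h=\dim\mathcal H_k=\binom{k+D-1}{k}$ and suppose that $h>M$. The elements of $\mathcal H_k$ vanishing at every $\xi_l$ form a subspace of dimension $h'\ge h-M$. Let $q$ be the sum of the squares of an orthonormal basis of this subspace. By rotation invariance, the analogous sum for all of $\mathcal H_k$ equals $h$ on the sphere. Hence $0\le q\le h$, $\int q\,d\varsigma=h'$ and $\int q^2\,d\varsigma\le hh'$. Inserting $q$ in \eqref{eq:quad} gives
\[
\|F_{2k}-u_{2k}\|_{L^2(B)}^2\ge(1-M/h)\,\|F_{2k}\|_{L^2(B)}^2 .
\]
Summing over $k\ge n$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale so that $\Omega_1$ is the unit ball. The frequency becomes $k=d^3$. In this proof, norms on the ball and on the sphere refer to the uniform probability measures, and $o(1)$ refers to $d\to\infty$.

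\emph{Step 1: reduction to a harmonic extension.} Expand $\cos(kx_1)=\sum_lY_l$ in spherical harmonics on the unit sphere, and let $H=\sum_lr^lY_l$ be its harmonic extension. By the maximum principle, $|H|\le1$.

The functions $\cos(kx_1)/\beta_i$ satisfy the equations, the flux condition and the outer boundary condition. Hence
\[
v_1^*=\cos(kx_1)+\sum_la_lr^lY_l,\qquad v_2^*=\frac{\cos(kx_1)}{\beta_2}+\sum_lb_l\phi_l(r)Y_l .
\]
Here $\phi_l=(r^{2-d-l}-c_lr^l)/(1-c_l)$, and $c_l\in(0,1)$ is chosen so that $\phi_l$ vanishes on the outer sphere. Thus $\phi_l(1)=1$ and $\Lambda_l:=-\phi_l'(1)\ge l+d-2$. The jump conditions read $a_l-b_l=1/\beta_2-1$ and $la_l=-\beta_2\Lambda_lb_l$. They give
\[
-a_l=\frac{1-1/\beta_2}{1+l/(\beta_2\Lambda_l)}\in[0.98,\,1].
\]
Therefore
\begin{equation}\label{eq:close}
\|v_1^*-\cos(kx_1)+H\|\le0.02\,\|H\| .
\end{equation}

\emph{Step 2: $H$ is a thin layer of polynomial size.} By the Funk--Hecke formula, the component of degree $l$ of $e^{ikx_1}$ on the sphere has squared norm
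\[
\big((d/2-1)!\big)^2(2/k)^{d-2}\,\mathsf J_{l+d/2-1}(k)^2\,n_l .
\]
Here $\mathsf J$ is the Bessel function, so $|\mathsf J|\le1$, and $n_l$ is the dimension of the space of spherical harmonics of degree $l$. We have $2^{d-2}((d/2-1)!)^2\le(d-1)!$ by the duplication formula. Also $\sum_{l\le k/4}n_l\le2(k/2)^{d-1}/(d-1)!$. It follows that
\begin{equation}\label{eq:low}
\sum_{l\le k/4}\|Y_l\|^2\le4k\,2^{-d}.
\end{equation}

The same formula with $l=0$ shows that the mean of $\cos(2kx_1)$ on the sphere is $o(1)$. So $\sum_l\|Y_l\|^2\ge1/3$ for large $d$. The bound $k$ on the tangential gradient gives $\sum_ll^2\|Y_l\|^2\le k^2$, so the degrees $l\ge3k$ contribute at most $1/9$. Hence
\begin{equation}\label{eq:size}
\|H\|^2=\sum_l\frac d{2l+d}\|Y_l\|^2\ge\frac29\cdot\frac d{7k}\ge\frac1{36d^2}.
\end{equation}

Let $\tau=d^{-5/2}$ and $G=\{1-\tau\le|x|<1,\ |x_1|\le1/2\}$. By \eqref{eq:low}, the squared norm of $H$ on $\{|x|<1-\tau\}$ is at most $4k2^{-d}+e^{-k\tau/2}\|H\|^2$. The set $\{|x_1|>1/2\}$ has measure at most $2(3/4)^{d/2}$, and $|H|\le1$ there. In view of \eqref{eq:size},
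\begin{equation}\label{eq:layer}
\|H\mathbf 1_{G^c}\|=o(1)\,\|H\| .
\end{equation}

\emph{Step 3: slicing.} Each slice $\{x_1=t\}$ of $\Omega_1$ is a ball of dimension $D=d-1$, on which $H$ is radial. Let $P$ be the slicewise projection onto polynomials of degree less than $2d$. Then $PH$ is radial on each slice. In terms of the relative radius $r\in(0,1)$, the function $(PH)^2r^{D-1}$ is a nonnegative polynomial of degree at most $5d$. By Markov's inequality, its maximum is at most $Cd^2$ times its integral. The slice meets $G$ only where $r\ge1-3\tau$. Therefore
\[
\|(PH)\mathbf 1_G\|^2\le Cd^2\tau\,\|PH\|^2=o(1)\,\|PH\|^2 .
\]
Split the integral $\|PH\|^2=\int H\,PH$ over $G$ and its complement. With \eqref{eq:layer} we obtain $\|PH\|=o(1)\|H\|$.

On every slice, $\cos(kx_1)-u$ is a sum of at most $3^d+1$ ridge functions. Since $3^d+1=o\big(\binom{2d-2}{d}\big)$, Lemma~\ref{lem:ridge} with $n=d$, integrated in $t$, gives
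\[
\|H-\cos(kx_1)+u\|\ge(1-o(1))\,\|H\| .
\]
By \eqref{eq:close} and \eqref{eq:size}, $\|u-v_1^*\|\ge0.9/(6d)$ for large $d$. Finally $|\Omega_1|/|\Omega|=(1-1/d)^d\ge1/4$, so $\|u-v^*\|_{\av}\ge0.9/(12d)>1/(15d)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

On domains with a low-rank envelope, piecewise Barron regularity makes the interface problem solvable at polynomial total cost by a RaNN with adaptively sampled deep features. For smooth geometries of revolution about a subspace of fixed dimension that fill an inverse-polynomial fraction of a ball, Barron data are enough. In that setting shallow networks can require exponential width.

These are complexity results. We have not optimized the exponents, analyzed rounding errors or tested an implementation. The cost depends polynomially on the contrast, and the volume-averaged norm does not measure accuracy inside an inclusion of negligible volume. We do not know whether polynomial cost is possible on every convex domain, or with shallow features when the solution is assumed to be Barron.

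\begin{thebibliography}{99}\small
\bibitem{bachmayr} M. Bachmayr and W. Dahmen. Adaptive low-rank methods: problems on Sobolev spaces. \emph{SIAM J. Numer. Anal.} 54, 2016.
\bibitem{bakshi} A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell and E. Tang. Learning the closest product state. arXiv:2411.04283.
\bibitem{barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{chen} Z. Chen, L. Huang, M. Yang and S. Zhou. Regularity of second-order elliptic PDEs in spectral Barron spaces. arXiv:2602.19381.
\bibitem{cohen} A. Cohen and G. Migliorati. Optimal weighted least-squares methods. \emph{SMAI J. Comput. Math.} 3, 2017.
\bibitem{ddgs} W. Dahmen, R. DeVore, L. Grasedyck and E. S\"uli. Tensor-sparsity of solutions to high-dimensional elliptic partial differential equations. \emph{Found. Comput. Math.} 16, 2016.
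\bibitem{daniely} A. Daniely. Depth separation for neural networks. \emph{COLT}, 2017.
\bibitem{dkktz} I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616.
\bibitem{amen} S. V. Dolgov and D. V. Savostyanov. Alternating minimal energy methods for linear systems in higher dimensions. \emph{SIAM J. Sci. Comput.} 36, 2014.
\bibitem{ewoj} W. E and S. Wojtowytsch. Some observations on high-dimensional partial differential equations with Barron data. \emph{Mathematical and Scientific Machine Learning}, 2021.
\bibitem{eldan} R. Eldan and O. Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.
\bibitem{efv} L. Escauriaza, E. B. Fabes and G. Verchota. On a regularity theorem for weak solutions to transmission problems with internal Lipschitz boundaries. \emph{Proc. Amer. Math. Soc.} 115, 1992.
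\bibitem{ferris} A. J. Ferris and G. Vidal. Perfect sampling with unitary tensor networks. \emph{Phys. Rev. B} 85, 2012.
\bibitem{fuwang} Z. Fu and Y. Wang. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797.
\bibitem{gkk} P. Gopalan, A. T. Kalai and A. R. Klivans. Agnostically learning decision trees. \emph{STOC}, 2008.
\bibitem{grisvard} P. Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.
\bibitem{grohs} P. Grohs and L. Herrmann. Deep neural network approximation for high-dimensional elliptic PDEs with boundary conditions. \emph{IMA J. Numer. Anal.} 42, 2022.
\bibitem{huwu} J. Hu and S. Wu. Error analysis for solving elliptic interface problems with randomized neural networks. arXiv:2609.26534.
\bibitem{jaggi} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem{klm} V. N. Konovalov, D. Leviatan and V. E. Maiorov. Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions. \emph{J. Approx. Theory} 152, 2008.
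\bibitem{km} E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM J. Comput.} 22, 1993.
\bibitem{limaoxu} J. Li, T. Mao and J. Xu. Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520.
\bibitem{linghu} J. Linghu, H. Dong and Y. Wang. A structure-adaptive random feature method for high-dimensional elliptic PDEs. arXiv:2607.19786.
\bibitem{lulu} Y. Lu, J. Lu and M. Wang. A priori generalization analysis of the deep Ritz method for solving high dimensional elliptic partial differential equations. \emph{COLT}, 2021.
\bibitem{mclean} W. McLean. \emph{Strongly Elliptic Systems and Boundary Integral Equations}. Cambridge University Press, 2000.
\bibitem{mingyu} P. Ming and H. Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401.
\bibitem{oseledets} I. V. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.} 33, 2011.
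\bibitem{oskolkov} K. I. Oskolkov. Ridge approximation, Chebyshev--Fourier analysis and optimal quadrature formulas. \emph{Proc. Steklov Inst. Math.} 219, 1997.
\bibitem{petrushev} P. P. Petrushev. Approximation by ridge functions and neural networks. \emph{SIAM J. Math. Anal.} 30, 1998.
\bibitem{schwab} C. Schwab. \emph{$p$- and $hp$-Finite Element Methods}. Oxford University Press, 1998.
\bibitem{siegel} J. W. Siegel, Q. Hong, X. Jin, W. Hao and J. Xu. Greedy training algorithms for neural networks and applications to PDEs. \emph{J. Comput. Phys.} 484, 2023.
\bibitem{vybiral} J. Vyb\'iral. A variant of Schur's product theorem and its applications. \emph{Adv. Math.} 368, 2020.
\bibitem{woj} S. Wojtowytsch. Elliptic regularity theory in Barron spaces and applications to the deep Ritz method. arXiv:2607.25100.
\bibitem{yangwang} Y. Yang and F. Wang. Adaptive randomized neural networks for PDEs: structure-aware feature redistribution and residual-driven block enrichment. arXiv:2610.21077.
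\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:env}}\label{app:env}

For $s\in[-N,N]$ let $p(s)=\frac12+\frac1{4N}\big(s-1-\frac1{2d}\big)\in[0,1]$. Define the polynomial
\[
\pi(s)=\Big(1+\frac1{2N}\Big)\sum_{l\le n/2}\binom nl\,p(s)^l(1-p(s))^{n-l}.
\]
By Hoeffding's inequality, for $n=N^C$ we have $\pi\ge1$ on $[-N,1]$ and $\pi\le N^{-d}$ on $[1+1/d,N]$. Also $0\le\pi\le1+1/(2N)$ on $[-N,N]$. Thus $\chi=\prod_k\pi(\varphi_k)$ satisfies $0\le\chi\le2$ on $Q$ and $\chi\ge1$ on $K$.

By convexity and $\varphi_k(0)=0$, we have $Q/N\subset K$. For the same reason, at each point of $Q$ outside $(1+1/d)K$ some $\varphi_k$ exceeds $1+1/d$. Hence
\[
\int_Q\chi^2\,dx\le4e|K|+4N^{-2d}|Q|\le15|K| .
\]

To obtain the train, consider at cut $j$ the partial sums, over the variables $x_{\le j}$, of the at most $b$ functions $\varphi_k$ that straddle the cut. Form the vector of their monomials of degree at most $n$ in each. Multiply it by the factors $\pi(\varphi_k)$ that depend on $x_{\le j}$ only. By the binomial theorem, this vector equals the preceding one times a matrix polynomial in $x_j$ of degree at most $nN^2$. Its length is at most $(n+1)^b$. \qed

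\section{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

There are $C^1$ vector fields $X$ and $X'$, bounded by $N^C$ together with their first derivatives, such that
\[
X=\n\ \text{ on }\Gamma,\quad X=0\ \text{ on }\partial\Omega,\qquad X'=0\ \text{ on }\Gamma,\quad X'\cdot\n\ge1/N\ \text{ on }\partial\Omega .
\]
To obtain them, cut off the gradients of the signed distance functions at distance $1/(4N)$. If $\Omega$ is convex, let $X'$ instead be the field $x$, cut off near $\Gamma$. The divergence theorem for $\phi^2X$ and $\phi^2X'$ gives
\begin{equation}\label{eq:trace}
\|\phi\|_{0,\partial\Omega_i}\le N^C\|\phi\|_{1,\Omega_i}.
\end{equation}
Applied to $e=u-v^*$ and its first derivatives, this proves the upper bound.

For the lower bound, let $z\in H_0^1(\Omega)$ solve $-\dv(\beta\nabla z)=e$. Then $z\in H^2(\Omega_i)$ for $i=1,2$, by regularity at $C^2$ interfaces and boundaries \cite[Chapter 4]{mclean} and at convex boundaries \cite[Chapter 3]{grisvard}. We use this fact only qualitatively. Since $\Omega\subset Q$, Poincar\'e's inequality gives $\|z\|_{1,\Omega}\le C\|e\|_{0,\Omega}$.

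As in \cite{efv}, we use the Rellich identity
\[
\dv\big(|\nabla z|^2X-2(X\cdot\nabla z)\nabla z\big)=(\dv X)|\nabla z|^2-2\nabla z\cdot DX\,\nabla z-2(X\cdot\nabla z)\Delta z .
\]
Multiply it by $\beta_i$, integrate over $\Omega_i$, and add. The tangential gradient $\nabla_\Gamma z$ and the flux $\sigma=\beta\partial_{\n}z$ agree from both sides, so
\[
|\beta_1-\beta_2|\Big(\|\nabla_\Gamma z\|_{0,\Gamma}^2+\frac{\|\sigma\|_{0,\Gamma}^2}{\beta_1\beta_2}\Big)\le N^C\|e\|_{0,\Omega}^2 .
\]
With $X'$ in place of $X$, the only boundary integrand is $-\beta_2(X'\cdot\n)(\partial_{\n}z)^2$ on $\partial\Omega$. Together with \eqref{eq:trace}, we obtain
\[
\|z\|_{0,\Omega}+\|z\|_{0,\Gamma}+\|\sigma\|_{0,\Gamma}+\|\beta_2\partial_{\n}z\|_{0,\partial\Omega}\le N^C\|e\|_{0,\Omega}.
\]
Green's formula on the two subdomains reads
\[
\int_\Omega e^2=-\sum_{i=1}^2\int_{\Omega_i}\beta_i\Delta e_i\,z-\int_\Gamma\jump{\beta\partial_{\n}e}\,z+\int_\Gamma\jump e\,\sigma-\int_{\partial\Omega}e_2\,\beta_2\partial_{\n}z .
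\]
Hence $\|e\|_{0,\Omega}^2\le N^CL(u)$. Finally $\|e\|_{\av}^2\le N\|e\|_{0,\Omega}^2$, because $\kappa\le N|\Omega|$. \qed

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

The solution is smooth up to the boundary of each subdomain \cite[Chapter 4]{mclean}, so only the size of its derivatives is at issue. Let $\zeta=\zeta_0(N\rho)$, where $\zeta_0$ is a fixed smooth cutoff supported in $(-1/2,1/2)$ and equal to one near zero.

\emph{Homogeneous conditions.} Subtract from $v_2^*$ the function that equals
\[
\zeta\big(g_d+\rho\,(g_n/\beta_2-\nabla\rho\cdot\nabla g_d)\big)\ \text{ near }\Gamma,\qquad\zeta g_b\ \text{ near }\partial\Omega,
\]
and zero elsewhere. Its derivatives of order at most four are bounded by $N^CA$. The resulting function $v$ lies in the space $\mathcal E$ of continuous, piecewise smooth functions that vanish on $\partial\Omega$. It solves $-\dv(\beta\nabla v)=f_0$, where $f_0$ and its first two derivatives are bounded by $N^CA$ on each subdomain.

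\emph{Tangential derivatives.} The fields $X_k=e_k-\zeta\,(\partial_k\rho)\nabla\rho$, $1\le k\le d$, are tangent to $\Gamma$ and $\partial\Omega$. As differential operators they therefore preserve $\mathcal E$. Let $X$ be one of them. Suppose that $w\in\mathcal E$ satisfies
\[
\int_\Omega\beta\nabla w\cdot\nabla\phi=\int_\Omega\big(p\,\phi+F\cdot\nabla\phi\big)\qquad(\phi\in\mathcal E),
\]
with $p$ and $F$ piecewise smooth. Testing with $w$ gives $\|w\|_{1,\Omega}\le C(\|p\|_{0,\Omega}+\|F\|_{0,\Omega})$.

By tangency, $\int_{\Omega_i}\dv(\Psi X)=0$ for $\Psi=\beta\nabla w\cdot\nabla\phi-p\phi-F\cdot\nabla\phi$. Expand this identity, and use the equation with the test function $X\phi$. We find that $Xw$ satisfies an equation of the same form, with
\begin{align*}
p'&=Xp+(\dv X)\,p,\\
F'&=XF+(\dv X)F-(DX)F-\beta\big((\dv X)I-DX-DX^T\big)\nabla w .
\end{align*}
Start from $w=v$, $p=f_0$, $F=0$ and apply this twice. It follows that $v$, $X_kv$ and $X_lX_kv$ all have $H^1(\Omega)$ norm at most $N^CA$.

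\emph{Normal derivatives.} Where $\zeta\ne0$, each vector $t\perp\nabla\rho$ equals $\sum_kt_kX_k$. A symmetric matrix is determined by its action on such vectors and by its trace. Where $\zeta=0$, we have $X_k=e_k$. Hence, for any smooth $w$, pointwise in each subdomain,
\[
|\nabla^2w|\le N^C\Big(\sum_k|\nabla X_kw|+|\nabla w|+|\Delta w|\Big).
\]
Apply this first to $w=v$, which bounds $\nabla^2v$ in $L^2$. Next take $w=X_kv$, whose Laplacian is $-X_kf_0/\beta_i$ plus terms already bounded. This bounds $\nabla^2X_kv$. Finally take $w=\partial_lv$, and commute $X_k$ with $\partial_l$. We conclude that $\|v_i^*\|_{3,\Omega_i}\le N^CA$.

\emph{Extension.} Choose $c_1,c_2,c_3$ with $\sum_kc_k(-1/k)^l=1$ for $l=0,1,2$. At points outside $\Omega_i$ within distance $1/(4dN)$ of it, set
\[
U_i(x)=\zeta_0(2dN\rho(x))\sum_{k=1}^3c_k\,v_i^*\big(x-(1+1/k)\rho(x)\nabla\rho(x)\big).
\]
Set $U_i=v_i^*$ in $\Omega_i$ and $U_i=0$ elsewhere. The function $U_i$ is $C^2$, piecewise smooth, and supported in $Q$. In this thin layer the three reflections are injective, and their Jacobian determinants are bounded away from zero by an absolute constant. Their derivatives of order at most three are bounded by $N^C$. Hence $\|U_i\|_{3,\R^d}\le N^CA$. The solution map and the extension are linear, and both commute with orthogonal symmetries. \qed

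\end{document}
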